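# Dimension-free Stability of Multi-window Gabor Phase Retrieval on Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography and audio processing, a signal has to be recovered from the magnitudes of its time-frequency coefficients. If the signal lies in a $d$-dimensional subspace of $\mathbb C^M$, one hopes that the number of measurements need not grow with $M$. We ask whether such recovery can be stable, for Gabor systems with $R\le d$ windows and a sampling set fixed before the subspace. The answer depends on the shape of the sampling set. On product sets $T\times F$, a bounded condition number requires $\Omega(d\min\{d/R,\log(M/d)\})$ measurements, even if the windows are adapted to the subspace. For large $M$, the resulting order $d^2/R$ is sharp. In contrast, for $M\ge Cd$, one Gaussian window and $O(d)$ points on an explicit discrete parabola give, with high probability for each subspace, nearly the smallest noise amplification possible for any frame. For $M\ge e^{Cd}$, $O(d)$ points near a hyperbola do the same for the condition number. The parabola also gives stable recovery under ReLU generative priors.

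## I. Introduction

Phase retrieval asks for a signal $x\in\mathbb C^M$ to be recovered from the entrywise modulus of $\Phi x=(\langle x,\varphi_j\rangle)_{j=1}^N$, where $\Phi=\{\varphi_j\}_{j=1}^N$ is a known family of vectors. A global phase cannot be recovered, so errors are measured by $\operatorname{dist}(x,y)=\min_\theta\|x-e^{i\theta}y\|$. In imaging and audio applications, $\Phi$ often has the following form.

**Definition I.1.** For $(k,\ell)\in\mathbb Z_M^2$, let $\pi(k,\ell)=M_\ell T_k$, where $T_kx(m)=x(m-k)$ and $M_\ell x(m)=e^{2\pi i\ell m/M}x(m)$. The *multi-window Gabor system* with windows $G=\{g_r\}_{r=1}^R$ and sampling set $\Lambda\subset\mathbb Z_M^2$ is $(G,\Lambda)=\{\pi(\lambda)g_r\}_{\lambda\in\Lambda,\,r\le R}$. It has $N=R|\Lambda|$ vectors.

Using the polarization method of [ABFM14, BCM14, PS19], Salanevich [Sal23] studied injectivity for such systems on product sets $\Lambda=T\times F$. For signals in a $d$-dimensional subspace, Section III of that paper proposes $O(\log d)$ windows and $O(d\log d)$ measurements, regardless of $M$.

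The order of quantifiers matters here. A single system with $N<M$ cannot serve all subspaces, as [Sal23, Theorem III.1] literally asserts, since a subspace may contain a nonzero vector orthogonal to the whole system. We follow the probabilistic formulation at the end of that section: $\Lambda$ is fixed first, then the subspace, and then the windows. Our question is the following.

> *How many Gabor measurements are needed if both their number and the stability of recovery are to be independent of the ambient dimension?*

**Definition I.2.** For a $d$-dimensional subspace $W\subset\mathbb C^M$, let
$$L=\inf_{\substack{x,y\in W\\ \operatorname{dist}(x,y)>0}}\frac{\big\||\Phi x|-|\Phi y|\big\|}{\operatorname{dist}(x,y)},\qquad H=\frac{\|\Phi|_W\|_{\rm HS}}{\sqrt d},\qquad U=\|\Phi|_W\|.$$
Then $L\le H\le U$. The *noise amplification* of $\Phi$ on $W$ is $\nu=H/L$, and its *condition number* is $\kappa=U/L$. Both are infinite if $L=0$.

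Here $L$ and $U$ are the optimal Lipschitz bounds of $x\mapsto|\Phi x|$, and $H$ is the root mean square of $\|\Phi x\|$ over unit vectors of $W$. Noise of norm $\eta H$ in the magnitudes causes a least squares error of at most $2\nu\eta$.

Put $\gamma=\sqrt{1-\pi/4}$. Xia, Xu and Xu [XXX24] proved that every $\Phi$ has $\kappa\ge1/\gamma\approx2.159$ when $d\ge2$, and that $O(d)$ independent Gaussian vectors approach this value. Their averaging argument also gives $\nu\ge1/\gamma$. Indeed, a uniformly random orthonormal pair $x,y\in W$ satisfies $\mathbb E\||\Phi x|-|\Phi y|\|^2=2\gamma^2H^2$.

For structured measurements, Bojarovska and Flinth [BF16] obtain uniqueness for $k$-sparse signals from order $k^3$ Gabor measurements. Bendory, Dym, Edidin and Suresh [BDES23] prove uniqueness from Fourier magnitudes under generic semi-algebraic priors. These results do not give dimension-free Lipschitz bounds. The robustness guarantee of [PS19] uses order $M\log M$ measurements. The restricted isometry bounds of [KMR14], for linear measurements by translates of a random window, contain powers of $\log M$.

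### A. Main contribution

We show that product sets can cost quadratically many measurements, while other sampling sets achieve the optimal order.

**Main Theorem.** *Let $2\le d\le M$ and $1\le R\le d$.*

*(i) Let $\Lambda=T\times F$. Suppose that for every $d$-dimensional subspace there are $R$ windows, possibly depending on it, for which $\kappa\le a$. Then*
$$N\ge c_a\,d\,\min\{d/R,\ \log(M/d)\},$$
*where $c_a>0$ depends only on $a$. If we assume only $\nu\le a$, then $N\ge d^2/(4R)$ once $M$ is large enough in terms of $d$ and $a$.*

*(ii) For every $\delta>0$ there is $C=C(\delta)$ for which the sampling sets in the table exist. For each fixed $d$-dimensional subspace, $R$ independent standard complex Gaussian windows achieve the stated guarantee with probability at least $1-3e^{-d}$.*

| Sampling set | Requirement | $N$ at most | Guarantee |
|---|---|---|---|
| explicit product set | $M\ge Cd/R$ | $Cd^2/R$ | $\kappa\le1/\gamma+\delta$ |
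| explicit parabola | $M\ge Cd/R$ | $Cd$ | $\nu\le1/\gamma+\delta$ |
| explicit hyperbola | $M\ge e^{Cd/R}$ | $Cd$ | $\kappa\le1/\gamma+\delta$ |
| non-explicit set | $M\ge C(d/R)\log^6d$ | $Cd\log^6d$ | $\kappa\le1/\gamma+\delta$ |

Thus, for large $M$, stable recovery takes $\Theta(d^2/R)$ measurements on the best product set and $\Theta(d)$ on the best unrestricted set. With $O(\log d)$ windows, a product set needs $\Omega(d^2/\log d)$ measurements. The $O(d\log d)$ scheme of [Sal23] therefore cannot be made stable, uniformly in $M$ and the subspace, by any choice of primary or auxiliary windows.

On the parabola, one window suffices when $M\ge Cd$, and a bounded number suffices when $d=M$. We use the same set for generative priors, a direction proposed in [Sal23, Section IV].

### B. Notation and definitions

- $e(t)=e^{2\pi it}$, and logarithms are natural unless a base is shown.
- $P_W$ is the orthogonal projection onto $W$.
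- $\mathbb C^B$ is the space of vectors supported on $B\subset\mathbb Z_M$, and $\odot$ is the entrywise product.
- A standard complex Gaussian vector has independent circular entries of variance $1$.

We use the standard Gaussian Poincaré and concentration inequalities. If $Y$ is a real $\rho$-Lipschitz function of a standard complex Gaussian vector and $u>0$, then
$$\operatorname{Var}Y\le\rho^2/2,\qquad \mathbb P\big(\pm(Y-\mathbb EY)\ge u\big)\le e^{-u^2/\rho^2}.\tag{1}$$

**Definition I.3.** For a nonempty $\Lambda\subset\mathbb Z_M^2$, let
$$K(\Lambda)=\max_{\|x\|=\|y\|=1}\sum_{\lambda\in\Lambda}|\langle x,\pi(\lambda)y\rangle|^2,\qquad D(\Lambda)=\frac1{|\Lambda|}\max_{\|x\|=1}\sum_{\lambda,\mu\in\Lambda}|\langle x,\pi(\lambda-\mu)x\rangle|^2.$$

Since $\pi(\lambda)\pi(\mu)$ is a unimodular multiple of $\pi(\lambda+\mu)$, the quantity $K$ is invariant under translations of $\Lambda$, and $1\le D\le K$. By duality,
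$$K(\Lambda)=\max_{\|c\|=1}\Big\|\sum_{\lambda\in\Lambda}c_\lambda\pi(\lambda)\Big\|^2.\tag{2}$$
Operator norm and Hilbert–Schmidt norm quantities of this kind also appear in the study of randomizing quantum channels [AS04, Aub09].

Section II contains the lower bounds. Section III shows that $D$ and $K$ control stability for random windows. Section IV constructs the sampling sets and treats generative priors, and Section V lists the remaining questions.

## II. Multi-window Gabor systems on product sets

Modulations commute and preserve each space $\mathbb C^B$. We choose $B$ so that the modulations from $F$ are strongly correlated on it. The choice does not involve the windows.

**Theorem II.1.** *Let $\Lambda=T\times F$ and $d\le M$. Put $t=\min\{|T|,|F|\}$ and $f=\max\{|T|,|F|\}$. There are $d$-dimensional subspaces $W_1,W_2$ such that, for every $R$ and every set of $R$ windows, the following hold.*

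*(a) If $Rt\le d/2$, then $\nu\ge\frac19(M/d)^{1/f}$ on $W_1$.*

*(b) On $W_2$, we have $\kappa^2\ge\dfrac{sd}{16N}$, where $s=\min\{f,\lfloor\log_{24}(M/d)\rfloor\}$.*

*Proof.* The unitary Fourier transform conjugates $\pi(k,\ell)$ to a unimodular multiple of $\pi(\ell,-k)$. We may thus assume $|T|=t$ and $|F|=f$.

Both subspaces will have the form $W=\mathbb C^B$ with $|B|=d$. Writing $\psi_{k,r}=P_WT_kg_r$, we have
$$P_W\pi(k,\ell)g_r=M_\ell\psi_{k,r},\qquad dH^2=f\sum_{k\in T}\sum_{r\le R}\|\psi_{k,r}\|^2.\tag{3}$$

(a) Let $b=\lfloor(M/d)^{1/f}\rfloor\ge\frac12(M/d)^{1/f}$, and divide the unit circle into $b$ equal arcs. Classify each $m\in\mathbb Z_M$ by the arcs containing $e(\ell m/M)$, $\ell\in F$. Some class has at least $M/b^f\ge d$ elements. Let $B$ consist of $d$ of them. If $z_\ell$ are the midpoints of the corresponding arcs, then
$$|e(\ell m/M)-z_\ell|\le\pi/b\qquad(m\in B,\ \ell\in F).$$

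Let $V$ be the orthogonal complement in $W$ of the $Rt$ vectors $\psi_{k,r}$. Then $\dim V\ge d/2$, and
$$\|P_V\pi(k,\ell)g_r\|=\|P_V(M_\ell-z_\ell)\psi_{k,r}\|\le(\pi/b)\|\psi_{k,r}\|.$$
Taking $y=0$ in the definition of $L$ gives $\|\Phi x\|\ge L\|x\|$ on $W$. By (3),
$$\tfrac d2L^2\le\|\Phi|_V\|_{\rm HS}^2\le(\pi/b)^2dH^2.$$
Hence $\nu\ge b/(\sqrt2\pi)$, and (a) follows from $2\sqrt2\pi<9$.

(b) We may assume $s\ge1$.

**Claim 1.** *There is a unit vector $c\in\mathbb C^F$ such that $p(m)=\sum_{\ell\in F}c_\ell e(\ell m/M)$ satisfies $|p(m)|^2\ge s/16$ for at least $d$ values of $m$.*

*Proof of Claim 1.* Take $c_\ell=\zeta_\ell/\sqrt f$, with $\zeta_\ell$ independent and uniform on the unit circle. Partition $F$ into $s$ blocks $F_j$ of sizes $f_j\ge f/(2s)$. For fixed $m$, the sums $X_j=\sum_{\ell\in F_j}\zeta_\ell e(\ell m/M)$ are independent and rotation invariant. They satisfy $\mathbb E|X_j|^2=f_j$ and $\mathbb E|X_j|^4\le2f_j^2$.

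The Paley–Zygmund inequality gives $\mathbb P(|X_j|^2\ge f_j/2)\ge1/8$. Given this event, the argument of $X_j$ lies in $[-\pi/3,\pi/3]$ with probability $1/3$. Thus $\operatorname{Re}X_j\ge\frac14\sqrt{f/s}$ with probability at least $1/24$.

It follows that $|p(m)|\ge\sqrt s/4$ with probability at least $24^{-s}\ge d/M$. The expected number of such $m$ is therefore at least $d$. ∎

Let $B$ consist of $d$ points given by Claim 1. The adjoint of $\Phi|_W$ has norm $U$, so for every $k$ and $r$,
$$U^2\ge\Big\|P_W\sum_{\ell\in F}c_\ell\pi(k,\ell)g_r\Big\|^2=\|p\odot\psi_{k,r}\|^2\ge\frac s{16}\|\psi_{k,r}\|^2.$$
By (3), the average of $\|\psi_{k,r}\|^2$ is $dH^2/N$. Since $H\ge L$, part (b) follows. ∎

We now deduce part (i) of the Main Theorem. Suppose that $\kappa\le a$ on $W_2$. If $s=f$, then $s\ge\sqrt{N/R}$, and (b) gives $N\ge d^2/(256a^4R)$. Otherwise, it gives
$$N\ge\frac d{16a^2}\lfloor\log_{24}(M/d)\rfloor.$$
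Since also $N\ge d$, the floor can be absorbed into $c_a$.

Next, suppose that $\nu\le a$ on $W_1$ and $N<d^2/(4R)$. Then $Rt\le\sqrt{RN}<d/2$ and $f\le d^2$. Part (a) forces $M\le d(9a)^{d^2}$, which proves the second assertion.

## III. Stable Gabor phase retrieval with random windows

The vectors of a Gabor system with a random window are dependent. We handle this by conditioning on the few directions of the window that have a large effect on the measurements. The following lemma shows that the shifts introduced by this conditioning do no harm.

**Lemma III.1.** *If $\xi$ is a standard complex Gaussian variable, then $\operatorname{Var}|z+\sigma\xi|\ge\gamma^2\sigma^2$ for all $z\in\mathbb C$ and $\sigma\ge0$.*

*Proof.* By scaling and rotation, assume $\sigma=1$ and $z\ge0$. Write $z+\xi=\rho e^{i\theta}$. Then $z=\mathbb E(\rho\cos\theta)$ and $\frac d{dz}\mathbb E\rho=\mathbb E\cos\theta$. Therefore
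$$\frac d{dz}\operatorname{Var}\rho=\frac d{dz}\big(1+z^2-(\mathbb E\rho)^2\big)=2\operatorname{Cov}(\rho,\cos\theta).$$
Given $\rho$, the density of $\theta$ is proportional to $e^{2z\rho\cos\theta}$. Hence
$$\frac d{d\rho}\mathbb E(\cos\theta\mid\rho)=2z\operatorname{Var}(\cos\theta\mid\rho)\ge0.$$
Two nondecreasing functions of $\rho$ have nonnegative covariance. So $\operatorname{Var}\rho$ is smallest at $z=0$, where it equals $1-\pi/4$. ∎

We also use the reduction to orthogonal pairs of Alharbi, Alshabhi, Freeman and Ghoreishi [AAFG24, Theorem 1.1]. For every $\Phi$,
$$L=\min_{(x,y)\in\mathcal P}\big\||\Phi x|-|\Phi y|\big\|,\qquad\mathcal P=\{(x,y)\in W^2:x\perp y,\ \|x\|^2+\|y\|^2=1\}.\tag{4}$$

**Theorem III.2.** *Let $0<\varepsilon\le1/20$ and $C_\varepsilon=40\varepsilon^{-4}\log(9/\varepsilon)$. Fix $\Lambda$ and a $d$-dimensional subspace $W$. Let $G$ consist of $R$ independent standard complex Gaussian windows.*

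*(a) If $N\ge C_\varepsilon D(\Lambda)d$, then with probability at least $1-2e^{-d}$,*
$$L\ge(\gamma-6\varepsilon)\sqrt N,\qquad H\le(1+\varepsilon)\sqrt N.$$

*(b) If $N\ge C_\varepsilon K(\Lambda)d$, then with probability at least $1-3e^{-d}$ these bounds hold, and also $U\le(1+3\varepsilon)\sqrt N$.*

*Proof.* Write $n=|\Lambda|$ and $D=D(\Lambda)$, and let $\Phi_G$ be the measurement operator of $(G,\Lambda)$. For $x\in\mathbb C^M$, set $S_x=\sum_{\lambda\in\Lambda}\pi(\lambda)^*xx^*\pi(\lambda)$. Then
$$\|\Phi_Gx\|^2=\sum_r\langle S_xg_r,g_r\rangle,\qquad\mathbb E\|\Phi_Gx\|^2=N\|x\|^2,\qquad\|S_x\|_{\rm HS}\le\sqrt{Dn}\,\|x\|^2.\tag{5}$$
The last bound also holds with $\pi(\lambda)$ and $\pi(\lambda)^*$ interchanged. For a unit vector $g$, the Cauchy–Schwarz inequality thus gives
$$\sum_\lambda\|P_W\pi(\lambda)g\|^2=\operatorname{tr}\Big(P_W\sum_\lambda\pi(\lambda)gg^*\pi(\lambda)^*\Big)\le\sqrt{dDn}\le\varepsilon^2N.$$
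So $H$ is an $\varepsilon\sqrt{N/d}$-Lipschitz function of $G$, with $\mathbb EH^2=N$. By (1),
$$\mathbb P\big(H>(1+\varepsilon)\sqrt N\big)\le e^{-d}.\tag{6}$$

To bound $L$, put $Z_G(u,v)=\||\Phi_Gu|-|\Phi_Gv|\|$.

**Claim 2.** *If a fixed pair $(u,v)$ lies within Euclidean distance $\varepsilon$ of some $(x,y)\in\mathcal P$, then*
$$\mathbb P\big(Z_G(u,v)<(\gamma-5\varepsilon)\sqrt N\big)\le e^{-\varepsilon^4N/(8D)}.$$

*Proof of Claim 2.* Let $S=S_u+S_v$. Since $\|u\|^2+\|v\|^2\le2$, (5) gives $\|S\|_{\rm HS}^2\le4Dn$. Put $\tau=4D/\varepsilon^2$, and let $\Pi$ be the spectral projection of $S$ for the eigenvalues exceeding $\tau$. Then
$$\operatorname{tr}(S\Pi)\le\|S\|_{\rm HS}^2/\tau\le\varepsilon^2n,\qquad\|S(I-\Pi)\|\le\tau.\tag{7}$$
For any two sets of windows, the triangle inequality gives
$$|Z_G(u,v)-Z_{G'}(u,v)|^2\le2\sum_r\langle S(g_r-g_r'),g_r-g_r'\rangle.\tag{8}$$

Condition on $G_0=\Pi G$, where $\Pi$ acts on each window, and let $\tilde G$ be an independent copy of $G$. The conditional law of $Z_G(u,v)$ is that of
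$$Y=Z_{G_0+(I-\Pi)\tilde G}(u,v).$$
We compare $Y$ with
$$Y'=Z_{G_0+\tilde G}(u,v),\qquad Y''=\big\||\Phi_{G_0}u+\Phi_{\tilde G}x|-|\Phi_{G_0}v+\Phi_{\tilde G}y|\big\|.$$
All expectations below are over $\tilde G$. By (7) and (8),
$$\mathbb E|Y-Y'|^2\le2R\operatorname{tr}(S\Pi)\le2\varepsilon^2N.$$
By (5),
$$\mathbb E|Y'-Y''|^2\le2N\big(\|u-x\|^2+\|v-y\|^2\big)\le2\varepsilon^2N.$$

Since $x\perp y$, corresponding coordinates of $\Phi_{\tilde G}x$ and $\Phi_{\tilde G}y$ are independent circular Gaussians, with variances $\|x\|^2$ and $\|y\|^2$. The second moment of a difference of independent variables is at least the sum of their variances. Applying Lemma III.1 in each coordinate gives $\mathbb E(Y'')^2\ge\gamma^2N$. Consequently,
$$(\mathbb EY^2)^{1/2}\ge(\gamma-3\varepsilon)\sqrt N.$$

By (7) and (8), $Y$ is $\sqrt{2\tau}$-Lipschitz in $\tilde G$. Hence $\operatorname{Var}Y\le\tau\le\varepsilon^2N$, and $\mathbb EY\ge(\gamma-4\varepsilon)\sqrt N$. Now (1) bounds the conditional probability in question by $e^{-\varepsilon^2N/(2\tau)}$. This is the claimed bound, and it holds for every $G_0$. ∎

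An ordinary net argument would now require a bound on $U$ of order $\sqrt N$, which we do not have in case (a). We use instead the random rounding argument of Klartag and Livshyts, as presented in [Liv21].

Using an orthonormal basis of $W$, identify $W^2$ with $\mathbb R^{4d}$. Let $\eta=\varepsilon/\sqrt{4d}$, and let $\mathcal N$ be the set of points of $\eta\mathbb Z^{4d}$ within distance $\varepsilon$ of $\mathcal P$.

**Claim 3.** *We have $|\mathcal N|\le(9/\varepsilon)^{4d}$. For every $G$ and every $(x,y)\in\mathcal P$, there is $(u,v)\in\mathcal N$ with $|Z_G(x,y)-Z_G(u,v)|\le\varepsilon H/\sqrt2$.*

*Proof of Claim 3.* The open cubes of side $\eta$ centered at the points of $\mathcal N$ are disjoint and lie in the ball of radius $2$. That ball has volume at most $\big(2\sqrt{2\pi e/(4d)}\big)^{4d}$, which gives the count.

Round the coordinates of $(x,y)$ independently to neighboring multiples of $\eta$, with errors of mean zero. The resulting pair $(u,v)$ lies in $\mathcal N$. Each error has variance at most $\eta^2/4$, so
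$$\mathbb E\big(\|\Phi_G(x-u)\|^2+\|\Phi_G(y-v)\|^2\big)\le\frac{\eta^2}4\cdot4dH^2=\frac{\varepsilon^2H^2}4.$$
Some realization therefore satisfies $\|\Phi_G(x-u)\|+\|\Phi_G(y-v)\|\le\varepsilon H/\sqrt2$. ∎

By Claim 2, we have $Z_G\ge(\gamma-5\varepsilon)\sqrt N$ on all of $\mathcal N$, except with probability at most
$$(9/\varepsilon)^{4d}(9/\varepsilon)^{-5d}\le e^{-d}.$$
Together with (4), (6) and Claim 3, this proves (a).

For (b), part (a) applies because $D\le K=K(\Lambda)$. For a unit vector $x$, the function $G\mapsto\|\Phi_Gx\|$ is $\sqrt K$-Lipschitz and has mean at most $\sqrt N$. Take an $\varepsilon$-net of the unit sphere of $W$ with at most $(3/\varepsilon)^{2d}$ points. By (1), $\|\Phi_Gx\|\le(1+\varepsilon)\sqrt N$ on this net, except with probability at most $(3/\varepsilon)^{2d}e^{-\varepsilon^2N/K}\le e^{-d}$. On this event,
$$U\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt N\le(1+3\varepsilon)\sqrt N.\qquad∎$$

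## IV. Sampling sets for lower-dimensional priors

It remains to find sampling sets with small $D$ or $K$. For an integer $q\le M$, put $h=\lfloor M/q\rfloor$ and $\theta=h/M$, so that $1/(2q)\le\theta\le1/q$.

We begin with a product set. The proof follows Gallagher's approach to the large sieve [Gal70].

**Lemma IV.1 (grid).** *The set $\Gamma_q=\{(k,hj):0\le k,j<q\}$ satisfies $K(\Gamma_q)\le5q$.*

*Proof.* By translation invariance, we may let $j$ range over $q$ consecutive integers with $|j|\le q/2$. Fix unit vectors $x,y$. For $t\in\mathbb R/\mathbb Z$, define
$$I_t=\{m\in\mathbb Z_M:m\theta\in t+[0,\theta)\bmod1\},\qquad f_k(t)=\sum_{m\in I_t}x(m)\overline{y(m-k)}.$$
The Fourier coefficients of $f_k$ are
$$\hat f_k(j)=\langle x,\pi(k,hj)y\rangle\int_0^\theta e(ju)\,du.$$
Since $|j\theta|\le1/2$, the integral has modulus at least $2\theta/\pi$.

By Cauchy–Schwarz, $|f_k(t)|^2\le\|x|_{I_t}\|^2\,\|y|_{I_{t-k\theta}}\|^2$. The sets $I_{t-k\theta}$, $0\le k<q$, are disjoint because $q\theta\le1$. Bessel's inequality now gives
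$$\sum_{k,j}|\langle x,\pi(k,hj)y\rangle|^2\le\frac{\pi^2}{4\theta^2}\int_0^1\|x|_{I_t}\|^2\,dt=\frac{\pi^2}{4\theta}\le5q.\qquad∎$$

Next we select points of the grid with distinct differences, as in Costas's design of radar waveforms [Cos84]. We use the classical parabola of Erdős and Turán [ET41].

**Lemma IV.2 (parabola).** *For an odd prime $q\le M$, the set*
$$\Lambda_q=\{(k,\ h\cdot(k^2\bmod q)):0\le k<q\}$$
*satisfies $D(\Lambda_q)\le21$.*

*Proof.* For $k\ne k'$, consider the integer vector
$$\big(k-k',\ (k^2\bmod q)-(k'^2\bmod q)\big).$$
It determines $k-k'$ and $k+k'$ modulo $q$, and hence determines $(k,k')$. These vectors are therefore distinct. They lie in $(-q,q)^2$, whose integer points are covered by four translates of $\{0,\dots,q-1\}^2$.

By Lemma IV.1, the terms with $\lambda\ne\mu$ in the definition of $D$ sum to at most $20q$. The diagonal terms sum to $q$. ∎

To keep $K$ bounded, we make the time-frequency shifts nearly anticommute. The construction is a cyclic analogue of the Jordan–Wigner construction of anticommuting matrices.

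**Lemma IV.3 (hyperbola).** *Let $M\ge4^n$, and let $\ell_j$ be an integer nearest to $M/(2\cdot3^j)$. The $n$-point set $\Lambda=\{(3^j,\ell_j):0\le j<n\}$ satisfies $K(\Lambda)\le12$.*

*Proof.* Let $V_j=\pi(3^j,\ell_j)$. The commutation relations give
$$\|V_iV_j^*+V_j^*V_i\|=|1+e(\sigma_{ij})|,\qquad\sigma_{ij}=\frac{3^i\ell_j-3^j\ell_i}M.$$
For $i>j$, the number $\sigma_{ij}$ is within $3^{n-1}/M$ of $(3^{i-j}-3^{j-i})/2$, and $3^{i-j}$ is odd. Thus, for all $i\ne j$,
$$|1+e(\sigma_{ij})|\le\pi3^{-|i-j|}+2\pi3^{n-1}/M.$$
Since $n3^{n-1}\le4^n\le M$, the symmetric matrix $(|1+e(\sigma_{ij})|)_{i,j}$ has row sums at most $2+3\pi<12$. For $A=\sum_jc_jV_j$ with $\|c\|=1$, we obtain
$$\|A\|^2\le\|AA^*+A^*A\|\le\sum_{i,j}|c_i||c_j|\,|1+e(\sigma_{ij})|\le12.$$
The lemma follows from (2). ∎

For smaller $M$, we use a theorem of Aubrun [Aub09, Theorem 2], specialized to time-frequency shifts. There is an absolute constant $C_0$ such that, for every integer $p\ge2$ and $n=\lceil C_0p\log^6p\rceil$, some $\lambda_1,\dots,\lambda_n\in\mathbb Z_p^2$ satisfy
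$$\frac n{2p}\le\sum_{i=1}^n|\langle x,\pi(\lambda_i)y\rangle|^2\le\frac{3n}{2p}\qquad\text{for all unit }x,y\in\mathbb C^p.\tag{9}$$
To remove the dependence on the ambient dimension, we tensor with continuous time-frequency shifts. This device is known from the theory of rotation algebras [HR95, GPSS21].

**Lemma IV.4.** *For $2\le q\le M$, there is a $q$-point set $\Lambda\subset\mathbb Z_M^2$ with $K(\Lambda)\le C_1\log^6q$, where $C_1$ is absolute.*

*Proof.* The lower bound in (9) forces at least $p$ of the $\lambda_i$ to be distinct. So $\mathbb Z_p^2$ contains a $p$-point set with $K=O(\log^6p)$. If $M\le q^2$, take $p=M$ and keep $q$ of the points.

If $M>q^2$, take such a set $\Lambda'\subset\{0,\dots,q-1\}^2$ for $p=q$, and put $\Lambda=\{(k,hj):(k,j)\in\Lambda'\}$. Let $\alpha=1/q-\theta\in[0,1/M)$. On $L^2(\mathbb R)$, let $X_0$ be translation by $\sqrt\alpha$ and $Y_0$ be modulation by $\sqrt\alpha$. The unit vector $\phi(t)=2^{1/4}e^{-\pi t^2}$ satisfies
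$$|\langle\phi,Y_0^jX_0^k\phi\rangle|^2=e^{-\pi\alpha(j^2+k^2)}\ge e^{-2\pi}\qquad(0\le j,k<q).$$
Put $X=T_1\otimes X_0$ and $Y=M_h\otimes Y_0$. Testing on $x\otimes\phi$ and $y\otimes\phi$ gives
$$K(\Lambda)\le e^{2\pi}\max_{\|c\|=1}\Big\|\sum_{(k,j)\in\Lambda'}c_{k,j}Y^jX^k\Big\|^2.$$

We have $YX=e(1/q)XY$. In an irreducible representation of the $C^*$-algebra generated by $X$ and $Y$, the central elements $X^q,Y^q$ act as scalars. By the finite Stone–von Neumann theorem, $(X,Y)$ is then unitarily equivalent to $(zT_1,wM_1)$ on $\mathbb C^q$, with $|z|=|w|=1$. These phases can be absorbed into $c$. The norm is the supremum over irreducible representations, so (2) gives $K(\Lambda)\le e^{2\pi}K(\Lambda')$. ∎

Part (ii) of the Main Theorem now follows from Theorem III.2. Choose $\varepsilon\le1/20$ with $(1+3\varepsilon)/(\gamma-6\varepsilon)\le1/\gamma+\delta$. For the four rows of the table, use:

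1. Lemma IV.1 with $q=\lceil5C_\varepsilon d/R\rceil$, so that $N=Rq^2\ge C_\varepsilon K(\Gamma_q)d$.
2. Lemma IV.2 with a prime $q$ between $21C_\varepsilon d/R$ and $42C_\varepsilon d/R$.
3. Lemma IV.3 with $n=\lceil12C_\varepsilon d/R\rceil$.
4. Lemma IV.4 with $q=\lceil C'(d/R)\log^6d\rceil$, where $C'=C'(\varepsilon)$ is large enough that $Rq\ge C_\varepsilon C_1d\log^6q$.

Because the failure probability is exponentially small, the result extends to unions of subspaces.

**Corollary IV.5.** *Let $\mathcal X\subset\mathbb C^M$ be contained in a union of $J$ subspaces of dimension at most $k$. Put $d=2k+\lceil2\log J\rceil$, let $0<\varepsilon\le1/20$, and suppose $M\ge42C_\varepsilon d$. Take a prime $N\in[21C_\varepsilon d,42C_\varepsilon d]$ and one standard complex Gaussian window $g$. With probability at least $1-2e^{-2k}$, the system $\Phi=(\{g\},\Lambda_N)$ satisfies*
$$\big\||\Phi x|-|\Phi y|\big\|\ge(\gamma-6\varepsilon)\sqrt N\,\operatorname{dist}(x,y)\qquad\text{for all }x,y\in\mathcal X.$$

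*Proof.* Enlarge each sum of two of the subspaces to dimension $d$, and apply Theorem III.2(a) with Lemma IV.2. The total failure probability is at most $2J^2e^{-d}\le2e^{-2k}$. ∎

Consider a fixed ReLU network with input space $\mathbb R^k$, with $b$ hidden layers of width at most $w$, and with an affine output layer in $\mathbb C^M$. Each hidden layer cuts a region of linearity into at most $(w+1)^k$ pieces. The range of the network thus lies in a union of at most $(w+1)^{kb}$ subspaces of dimension at most $k+1$.

Corollary IV.5 then gives stable recovery on the whole range from $O(kb\log(w+1))$ prescribed samples of one spectrogram, provided $M$ is at least a large constant times $kb\log(w+1)$. Such priors were studied for independent Gaussian measurements in [HLV18].

## V. Discussion

For large $M$, we have determined the order of the number of Gabor measurements needed for stable recovery on $d$-dimensional subspaces with $R\le d$ windows. It is $d^2/R$ on product sets and $d$ on unrestricted sets. The lower bounds concern a sampling set chosen before the subspace, and they obstruct stability rather than injectivity. The upper bounds control least squares solutions, but do not provide an efficient algorithm for computing them.

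Two quantitative questions remain. The lower bound for product sets is matched by the grid when $R\log(M/d)\ge d$ and $M\ge Cd/R$, but we do not know the exact order when $R\log(M/d)\ll d$. We also do not know whether one window and $O(d)$ fixed samples can give a bounded condition number when $M$ is polynomial in $d$. In that range our bounds are $O(d)$ for noise amplification and $O(d\log^6d)$ for the condition number.
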